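# Speed Limit and Minimal Settling Times of the Melt Interface in a Stefan Model of Fast Screw Extrusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In screw extrusion-based 3D printing, the interface between polymer granules and melt can be positioned by cooling the inlet. This paper asks how quickly that can be done without superheating the granules. We use the two-phase Stefan model of Koga, Straub, Diagne and Krstic, with a heated barrel, a heated nozzle and a dynamic melt. An exact identity for a weighted enthalpy shows that, up to an explicit offset, no input moves the interface upstream faster than an explicit speed $V^*$. This speed is of order $1/b$ for a large screw speed $b$. For large $b$ and a steady initial state, we then show that a one-sided rate limit on the position command keeps the model valid. Finally, we determine the minimal settling time from a steady state, for a fixed tolerance and unbounded cooling inputs, as $b\to\infty$. It grows like $b$ for upstream setpoints and decays like $b^{-1/2}$ for downstream setpoints. Both leading constants are exact, and the upstream time is determined to within a few transit times of the material.*

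## 1 Introduction

A pellet-fed printer carries solid granules through a heated barrel on a rotating screw. The position of the solid–melt interface fixes how much molten polymer is available to the nozzle. The attraction of the process is its throughput, so one wants to run the screw fast and still be able to relocate this interface.

Koga, Straub, Diagne and Krstic [1] model the process as a two-phase Stefan problem with advection and barrel heat exchange, and design an observer-based cooling law. Their stability theorem assumes a static melt, a barrel at the melting temperature, no nozzle heating, and a setpoint downstream of the initial interface. Their decay rate, and their discussion of simulations with a heated barrel, suggest that a faster screw permits a faster response. A heated barrel, however, can raise the interior of the solid above its melting point. The sharp-interface model then loses validity, and physically a mushy region forms [2, 3]. We ask how fast *any* input can move the interface without this happening.

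Feedback laws that preserve the sign of the temperature are known for Stefan problems without volumetric heating [4, 5, 6]. Safe tracking was recently proved for a one-phase model with second-order interface dynamics, assuming a monotone reference with a valid temperature profile [7]. Motion planning and controllability are studied in [8, 9, 10], and numerical optimal control in [11]. For the heat equation on a fixed domain, sign constraints are known to force a positive minimal control time [12]. We know of no speed limit or minimal-time result for the extruder model.

The present work goes beyond [1] by:

- proving an upstream speed limit for the heated two-phase model, for every screw speed and every input (Theorem 1),
- giving, for a fast screw, cooling inputs that move the interface in both directions and keep the model valid (Theorem 2),
- and finding the minimal settling times in both directions as $b\to\infty$ (Theorem 3).

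Several tools are borrowed. Exponential moments give exact relations for other free boundary problems in [13]. Comparing the steepness of a solution with that of a wave goes back to [14]; see also [15]. Two-point maximum principles are due to Kruzhkov; see [16].

Section 2 states the problem, and Section 3 describes steady states and traveling waves. The speed limit is proved in Section 4 and the inputs are designed in Section 5. Section 6 treats the settling times, Section 7 evaluates the formulas for polyethylene, and Section 8 concludes.

## 2 Thermodynamic Model and Problem Statement

The solid ($i=s$) occupies $0<x<s(t)$ and the melt ($i=l$) occupies $s(t)<x<L$. In [1] the temperatures obey
$$\partial_tT_i=\alpha_i\partial_x^2T_i-b\,\partial_xT_i+h_i(T_b-T_i),\qquad \alpha_i=\frac{k_i}{\rho_ic_i}.$$
Here $k_i,\rho_i,c_i,h_i$ are the conductivity, density, heat capacity and barrel exchange rate. The inlet heat flux $q_f(t)$ is the input, $q_m$ is the constant nozzle flux, and $\Delta H$ is the latent heat. All constants are positive, and the barrel temperature $T_b$ exceeds the melting temperature $T_m$.

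Set $\theta=k_i(T_i-T_m)$ in phase $i$, and
$$R_i=k_i(T_b-T_m),\qquad \beta=\frac1{\rho_s\Delta H},\qquad \lambda_i=\frac{\beta h_iR_i}{\alpha_i},\qquad g=\frac b{\alpha_s}.$$
The model becomes
$$\mathcal L_i\theta:=\theta_t-\alpha_i\theta_{xx}+b\theta_x+h_i\theta=h_iR_i\quad\text{in phase } i,\tag{1}$$
$$\theta_x(0,t)=-q_f(t),\qquad \theta(s(t),t)=0,\qquad \theta_x(L,t)=q_m,\tag{2}$$
$$\dot s=\beta(p_s-p_l),\qquad p_s=\theta_x(s(t)-,t),\quad p_l=\theta_x(s(t)+,t).\tag{3}$$

Solutions are classical. This means that $s\in C^1$ takes values in $(0,L)$, that $\theta,\theta_x$ are continuous on the closure of each phase, and that $\theta_t,\theta_{xx}$ are continuous there for $t>0$. Differentiating $\theta(s(t),t)=0$ gives, on side $i$ of the interface,
$$\alpha_i\theta_{xx}=(b-\dot s)p_i-h_iR_i.\tag{4}$$

A solution is **valid** if $\theta\le0$ in the solid and $\theta\ge0$ in the melt. Validity implies $p_s,p_l\ge0$. A solution is **admissible** if it exists and is valid for all $t\ge0$, and $q_f\le0$. The sign condition reflects the cooling actuator of [1]. No bound is placed on $|q_f|$.

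Let the extruder start in the steady state with interface $s_0\in(0,L)$. Fix a setpoint $s_r\in(0,L)$, put $D=|s_r-s_0|$, and fix a tolerance $0<\varepsilon<\min\{D,L-s_r\}$. The settling time of a solution is
$$t_\varepsilon=\inf\{t:\ |s(t')-s_r|\le\varepsilon\ \text{ for all } t'\ge t\}.$$
We study $\mathcal T_\varepsilon(b)$, the infimum of $t_\varepsilon$ over admissible solutions.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $b\to\infty$ with the units and all other data fixed. They are uniform in time, in the inputs under consideration, and in the wave speed $V$ introduced below.

## 3 Steady States and Traveling Waves

For $V\ge0$, let $-m_i(V)<0<n_i(V)$ be the roots of $\alpha_iz^2-(b+V)z-h_i=0$. Write $\mu=m_l(0)$ and $\omega=n_l(0)$, so that $\mu\sim h_l/b$ and $\omega\sim b/\alpha_l$. The following condition holds for all large $b$. It is in force in Sections 3, 5 and 6.

**Assumption 1.** $\ \mu R_l<q_m<\omega R_le^{-\mu L}$ and $\beta\mu^2R_l^2<h_sR_s$.

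### 3.1 Steady state and bounds on the melt

The steady state $\theta_0$ with interface $s_0$ is found as in [1], for any $b$. The stationary melt problem has a unique solution, which has $K:=\theta_0'(s_0+)>0$. The solid profile then solves the stationary equation with $\theta_0(s_0)=0$ and $\theta_0'(s_0)=K$.

**Lemma 1.** *Every solution starting at $\theta_0$ satisfies*
$$0<\theta\le\bar\theta:=R_l(1-e^{-\mu L})+q_m/\omega\quad\text{on }(s(t),L],\qquad \int_0^tp_l=O(t+1/b).$$
*Here $\bar\theta<R_l$ and $\bar\theta=O(1/b)$. Moreover, for some $\tilde q\in(0,q_m)$,*
$$\theta_0'=\mu(R_l-\theta_0)+\tilde q\,e^{\omega(x-L)}\quad\text{on }[s_0,L].\tag{5}$$

*Proof.* Positivity follows from the maximum principle. The function $R_l(1-e^{-\mu x})+(q_m/\omega)e^{\omega(x-L)}$ is a positive, increasing, stationary solution of the melt equation, with slope larger than $q_m$ at $L$. It therefore dominates $\theta_0$, and then $\theta$. Its maximum is $\bar\theta$, which is less than $R_l$ by Assumption 1.

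Integrating (1) over the melt gives
$$\alpha_l\int_0^tp_l\le L\bar\theta+(\alpha_lq_m+h_lR_lL)t.$$
Finally, $\theta_0-R_l$ is a combination of $e^{-\mu x}$ and $e^{\omega x}$. So (5) holds with $\tilde q=q_m-\mu(R_l-\theta_0(L))$, which lies in $(0,q_m)$. ∎

### 3.2 Waves moving upstream

Define
$$\nu=\frac{b+\sqrt{b^2+4\alpha_l(h_l+\lambda_l)}}{2\alpha_l},\qquad V^*=\frac{\lambda_l}{\nu}.\tag{6}$$
The function $\kappa(V)=m_l(V)R_l-V/\beta$ is decreasing. Substitution shows that $m_l(V^*)=h_l/(\alpha_l\nu)$, so $\kappa(V^*)=0$.

Fix $V\in[0,V^*)$, so that $\kappa=\kappa(V)>0$. Define $U$ by $U(0)=0$ and, for $y>0$,
$$U(y)=R_l(1-e^{-m_ly}),\qquad U'(-y)=\kappa\psi'(y)+\frac{h_sR_s}{\alpha_s}\psi(y),\qquad \psi(y)=\frac{e^{m_sy}-e^{-n_sy}}{m_s+n_s}.\tag{7}$$
Then $U$ is an increasing bijection from $\mathbb R$ onto $(-\infty,R_l)$. On each side of $0$ it satisfies
$$\alpha_iU''=(b+V)U'-h_i(R_i-U).\tag{8}$$
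Hence $U(x-\sigma_0+Vt)$ solves (1) and (3) with interface $\sigma_0-Vt$.

The solid part of $\theta_0$ is given by (7) with $V=0$ and with $K$ in place of $\kappa$. In particular it is increasing.

Put
$$F(y)=U'(-y)-gU(-y)\quad(y\ge0),\qquad j_0=\theta_0'(0)-g\theta_0(0),$$
where $F(0)=\kappa$. We write $F_V$ when the speed matters.

**Lemma 2.**

*(a) $F$ is an increasing bijection from $[0,\infty)$ onto $[\kappa,\infty)$. On $[0,L]$,*
$$\beta F(y)=\lambda_sy+O(1/b),\qquad \beta F'(y)=\lambda_s+O(1/b).\tag{9}$$

*(b) The function $\xi_0$ defined by $\theta_0(x)=U(x-\xi_0(x))$ is nonincreasing, and $\xi_0\le a_V:=F_V^{-1}(j_0)$.*

*(c) For large $b$,*
$$s_0+\frac V{2\lambda_s}\le a_V\le s_0+O(1/b),\qquad a_0\le s_0+b^{-3}.\tag{10}$$

*Proof.* (a) By (8), with $U$ and $U'$ evaluated at $-y$,
$$\alpha_sF'=h_s(R_s-U)-VU',\qquad \alpha_sF''=(h_s+Vg)U'-VF'.\tag{11}$$
Since $\kappa\le\mu R_l$ and $V<\beta\mu R_l$, Assumption 1 gives $F'(0)>0$. The second identity keeps $F'$ positive. Also $F(y)\ge-gU(-y)\to\infty$.

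On $[0,L]$ we have $\psi=O(1/b)$ and $\psi'=O(1)$, while $\kappa,V=O(1/b)$. Thus $U,U'=O(1/b)$ on $[-L,0]$, and (9) follows from (11).

(b) Let $P_0$ and $P$ be the slopes of $\theta_0$ and $U$, regarded as functions of the temperature $\theta$. Then $\xi_0'=1-P_0/P$. In the melt, (5) gives $P_0>\mu(R_l-\theta)\ge P$. In the solid, $P_0(0)=K>\kappa=P(0)$ and
$$\alpha_s\frac{d}{d\theta}(P_0-P)=-V+\frac{h_s(R_s-\theta)}{P_0P}(P_0-P).$$
So $P_0>P$ for $\theta<0$ as well. At the inlet this gives $j_0\ge F(\xi_0(0))$, which proves (b).

(c) By (5),
$$0<K-\mu R_l<q_me^{-\omega(L-s_0)}.\tag{12}$$
As in (a), it follows that $\theta_0=O(1/b)$ in the solid and
$$j_0=K+\frac{h_s}{\alpha_s}\int_0^{s_0}(R_s-\theta_0)\,dx=\frac{\lambda_ss_0}\beta+O(1/b).$$
By (b), $\theta_0(x)\le U(x-s_0)$ in the solid. Comparing with (11) gives
$$j_0-F_V(s_0)\ge K-\kappa\ge V/\beta.$$
For $V=0$, formula (7) gives $j_0-F_0(s_0)=(K-\mu R_l)(\psi'+g\psi)(s_0)$, which is exponentially small in $b$. Now (10) follows from (9). ∎

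## 4 Speed Limit of the Interface

Let $\nu'=\nu-b/\alpha_l\in(0,\nu)$, and define
$$\phi(x)=\frac{\nu e^{\nu(L-x)}+\nu'e^{-\nu'(L-x)}}{\nu+\nu'},\qquad \Phi(x)=\int_x^L\phi=\frac{e^{\nu(L-x)}-e^{-\nu'(L-x)}}{\nu+\nu'}.$$
The following functional weights the latent and sensible heat of the melt:
$$E(t)=\int_{s(t)}^L\Big(1+\frac{\beta}{\alpha_l}\theta\Big)\phi\,dx+\frac{\beta q_m}{\lambda_l}.$$

**Theorem 1.** *For every $b>0$ and every input of either sign, each solution satisfies*
$$\dot E=\lambda_lE-\beta\phi(s)\,p_s.\tag{13}$$
*If the solution is valid, then for $t_1\le t_2$,*
$$s(t_2)\ge s(t_1)-V^*(t_2-t_1)-\ell(t_1),\qquad \ell(t):=\frac1\nu\log\frac{E(t)}{\Phi(s(t))}.\tag{14}$$
*If it starts at $\theta_0$, then*
$$\ell(0)\le\frac1\nu\log\Big(\frac{\beta K}{V^*}\coth\frac{\nu(L-s_0)}2\Big)=O(b^{-3}).\tag{15}$$

*Proof.* The weight satisfies
$$\alpha_l\phi''+b\phi'-h_l\phi=\lambda_l\phi,\qquad \phi(L)=1,\qquad \alpha_l\phi'(L)+b=0.$$
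Two integrations by parts give
$$\frac d{dt}\int_s^L\theta\phi=\alpha_lq_m-\alpha_lp_l\phi(s)+\lambda_l\int_s^L\theta\phi+h_lR_l\Phi(s).$$
Multiply by $\beta/\alpha_l$ and add $\frac d{dt}\Phi(s)=-\beta(p_s-p_l)\phi(s)$. The terms in $p_l$ cancel. Since $\beta h_lR_l/\alpha_l=\lambda_l$, the result is (13).

For a valid solution, $p_s\ge0$ and $E\ge\Phi(s)$. Therefore
$$\Phi(s(t_2))\le E(t_1)e^{\lambda_l(t_2-t_1)}.$$
If $s(t_2)\ge s(t_1)$, then (14) is trivial. Otherwise $\phi\ge\nu\Phi$ gives $\Phi(s(t_2))\ge\Phi(s(t_1))e^{\nu(s(t_1)-s(t_2))}$, and (14) follows.

Applied to the steady solution, (13) gives $E(0)=\beta K\phi(s_0)/\lambda_l$. Also $\phi(s_0)/\Phi(s_0)\le\nu\coth(\nu(L-s_0)/2)$. This proves the inequality in (15). For large $b$, (12) shows that $\beta K/V^*$ is exponentially close to $\beta\mu R_l/V^*=\nu/\omega=1+O(b^{-2})$. ∎

**Corollary 1.** *Let $s_r=s_0-D$ with $D>2\ell(0)$, and let $d>0$. If a valid solution starting at $\theta_0$ satisfies $|s(t)-s_r|\le MDe^{-dt}$ for all $t\ge0$, then*
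$$d\le\frac{2V^*\log(2M)}{D-2\ell(0)}.$$

*Proof.* Apply (14) with $t_1=0$ and $t_2=d^{-1}\log(2M)$. ∎

For fixed $M$ and $D$, no controller that preserves validity has an upstream decay rate better than $O(1/b)$. The physical reason is that a valid solid cannot deliver heat to the interface. All the latent heat must be conducted backward from the melt, against the flow.

**Remark 1.** Law (3), taken from [1], does not convect latent heat. Replacing it by $\dot s=b+\beta(p_s-p_l)$ makes the obstruction stronger. Put $\gamma=\sqrt{(h_l+\lambda_l)/\alpha_l}$ and $\tilde E=\int_s^L(1+\beta\theta/\alpha_l)e^{\gamma(L-x)}dx$. The same computation gives
$$\dot{\tilde E}=(\lambda_l-b\gamma)\tilde E-\beta e^{\gamma(L-s)}p_s+\frac\beta{\alpha_l}(\alpha_l\gamma-b)\theta(L,t)+\beta q_m-b.$$
If $b>\max\{\alpha_l\gamma,\beta q_m\}$, a valid solution has $\dot{\tilde E}\le\beta q_m-b<0$, so it cannot persist. The rest of the paper concerns (3).

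## 5 Design of the Boundary Cooling

We use inputs of the form
$$q_f(t)=-j(t)+\rho_sc_sb\,\big(T_m-T_s(0,t)\big),\qquad\text{that is,}\qquad (\theta_x-g\theta)(0,t)=j(t).\tag{16}$$
This is Danckwerts' inlet condition [17] for pellets fed at the temperature $T_m-j(t)/(\rho_sc_sb)$. From now on all solutions start at $\theta_0$.

**Theorem 2.** *Let $I\subset(0,L)$ be a compact interval with $s_0$ in its interior, and let $b$ be sufficiently large. Take any $V\in[0,V^*)$ and any continuous, piecewise $C^1$ command $a:[0,\infty)\to I$ with*
$$a(0)=a_V,\qquad \dot a\ge-V.$$
*Then (16) with $j=F_V(a)$ produces an admissible solution. It satisfies $s\le a$ and $s=\hat a+O(1/b)$ for all $t\ge0$, where $\dot{\hat a}=\lambda_s(a-\hat a)$ and $\hat a(0)=s_0$.*

The proof occupies the rest of this section. The lemmas cover more general inputs, which are needed in Section 6.

### 5.1 Existence and gradient bounds

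Call $j\ge0$ a **schedule** if it is bounded, continuous and piecewise $C^1$, with
$$j(0)=j_0,\qquad \frac{dj}{dt}\ge-gh_sR_s.$$

**Lemma 3.** *For each schedule there is a maximal interval $[0,t^*)$, with $t^*>0$, on which the solution exists and $p_s>0$. On this interval:*

- *$q_f\le0$, and $-j/g\le\theta<0$ for $0\le x<s$;*
- *$0\le p_s,p_l\le M:=\max\{\sup j,\,2q_m,\,h_lR_l/b\}$.*

*If $t^*<\infty$, then $\inf_{t<t^*}\min\{p_s,s,L-s\}=0$.*

*Proof. Local existence.* This is the usual contraction argument. Given $\dot s$ in a ball of $C[0,\tau]$, straighten the interface by a change of variable that is a translation near the interface and the identity near $0$ and $L$. The linear theory [18, Ch. IV, §9] solves each phase in $W_4^{2,1}$. The norm of the solution is controlled by the $L_4$ norm of the source, the $W_4^{3/2}$ norm of the compatible initial data, and the Lipschitz norm of the boundary data. In this space $\theta_x$ is Hölder continuous.

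If two velocities differ by $\delta$, the difference of the solutions has zero data and a source of $L_4$ norm at most $C\delta\tau^{1/4}$. So $\dot s\mapsto\beta(p_s-p_l)$ is a contraction of a suitable ball for small $\tau$. The fixed point is Hölder continuous, and the Schauder estimates [18, Ch. IV] make the solution classical.

The same linear estimate bounds the $W_4^{3/2}$ norms on finite time intervals while $\dot s$ is bounded and $s$ stays away from $0$ and $L$. Under those conditions the solution can be continued.

*Signs.* In the solid, $z=\theta+j/g$ satisfies $\mathcal L_sz\ge0$, and $z_x=gz$ at the inlet. It is nonnegative at $t=0$ and on the interface. Hence $z\ge0$, and $-q_f=gz(0,t)\ge0$. The maximum principle for $\theta_x$ then gives $\theta_x\ge0$ in the solid. Since $p_s>0$, we get $\theta<0$ for $x<s$. With Lemma 1, the solution is valid.

*Gradients.* Let $Q=\theta_x-g\theta$ in the solid and $Q=\theta_x$ in the melt. Then $\mathcal L_iQ\le0$, and $Q\le M$ at $x=0$ and $x=L$. Also $Q\le M$ at $t=0$, because $Q$ is then decreasing in the solid and (5) holds in the melt. A maximum larger than $M$ must therefore be attained on the interface at a positive time, with value $\max\{p_s,p_l\}$.

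If $p_s\ge p_l$ there, then (4) gives $\alpha_sQ_x(s-)=-\dot sp_s-h_sR_s<0$. If $p_l>p_s$, it gives $\alpha_lQ_x(s+)\ge bp_l-h_lR_l>0$. Both contradict maximality. Thus $|\dot s|\le\beta M$, and the last assertion follows from the continuation criterion. ∎

### 5.2 Preservation of model validity

Fix $V\in[0,V^*)$. For $t<t^*$, define $\xi$ by
$$\theta(x,t)=U(x-\xi(x,t)).$$
Thus $\xi(x,t)$ is the interface position of the wave that matches the temperature at $(x,t)$. It is continuous and as regular as $\theta$ in each phase. It satisfies $\xi(s(t),t)=s(t)$ and $\theta_x=U'(x-\xi)(1-\xi_x)$.

Since $U'\le\mu R_l<q_m$ in the melt, the boundary conditions give
$$U'(-\xi)\,\xi_x=F(\xi)-j\quad\text{at }x=0,\qquad \xi_x<0\quad\text{at }x=L.\tag{17}$$

**Lemma 4.** *The following statements hold on any interval $[t_0,t']\subset[0,t^*)$.*

*(a) If $a(t)+Vt$ is nondecreasing, $j\le F(a)$, and $\xi(\cdot,t_0)\le a(t_0)$, then $\xi\le a$. In particular $s\le a$.*

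*(b) Let $\sigma(t)=\sigma_0-Vt$, where $\sigma_0\in\mathbb R\cup\{\infty\}$. Suppose that $\xi(\cdot,t_0)$ is nonincreasing and that*
$$\xi_x(0,t)\le0\quad\text{whenever}\quad \xi(0,t)<\sigma(t).\tag{18}$$
*Then $\min\{\xi,\sigma\}$ is nonincreasing in $x$, and $p_s\ge\kappa$ whenever $s<\sigma$.*

*(c) If the hypotheses of (a) hold with $j=F(a)$, and $\xi(\cdot,t_0)$ is nonincreasing, then $s\le a$ and $p_s\ge\kappa$.*

*Proof.* Put $\zeta=\xi+Vt$. By (1) and (8), we have $\zeta_t=\alpha_i\zeta_{xx}$ at any point off the interface where $\zeta_x=0$. On the interface, (3) reads
$$\frac d{dt}\zeta(s(t),t)=\beta\big[m_lR_l\,\zeta_x(s+,t)-\kappa\,\zeta_x(s-,t)\big].$$
These two facts give the following property.

> (M) If $x_1\in(0,L)$ is a local maximum point of $\zeta(\cdot,t_1)$ with $t_1>0$, then $\zeta$ has nonpositive derivative at $t_1$ along a path through $(x_1,t_1)$. The path is $x=s(t)$ if $x_1=s(t_1)$, and $x=x_1$ otherwise. At a local minimum the derivative is nonnegative. The same holds at $x_1=0$ provided $\zeta_x(0,t_1)=0$.

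(a) It suffices to prove $\zeta\le c:=a(t')+Vt'$ on $[0,L]\times[t_0,t']$, since $t'$ may then be varied. If this fails, then for small $\eta>0$ the function $\zeta-\eta t$ has a maximum larger than $c$. This maximum is attained at a time $t_1>t_0$.

By (17) it is not attained at $x=L$. It is not attained at $x=0$ either, because there $\xi>a(t_1)$ would give $\xi_x>0$. So it is interior, and $\zeta$ has derivative at least $\eta$ along the path in (M). This is a contradiction.

(b) For $0\le x\le y\le L$ and $\eta>0$, consider
$$\min\{\zeta(y,t),\sigma_0\}-\zeta(x,t)-\eta t.$$
Suppose it has a positive maximum at $(x_1,y_1,t_1)$. Then $t_1>t_0$, $x_1<y_1$ and $\zeta(x_1,t_1)<\sigma_0$.

We may take $y_1$ to maximize $\zeta(\cdot,t_1)$ over $[x_1,L]$. By (17), $y_1<L$, so $y_1$ is an interior local maximum point. The point $x_1$ minimizes $\zeta(\cdot,t_1)$ over $[0,y_1]$. If $x_1=0$, then minimality and (18) force $\zeta_x(0,t_1)=0$.

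Hence (M) applies at both points. Going backward in time along the two paths, the displayed function increases by at least $\eta(t_1-t)-o(t_1-t)$ as $t\uparrow t_1$. This contradicts maximality. Letting $\eta\downarrow0$ proves the monotonicity.

If $s<\sigma$, then $\xi<\sigma$ near the interface. So $\xi_x(s-,t)\le0$ and $p_s=\kappa(1-\xi_x(s-,t))\ge\kappa$.

(c) By (a) and (17), $\xi_x(0,t)\le0$ at all times. Apply (b) with $\sigma_0=\infty$. ∎

### 5.3 Reduced interface dynamics

**Lemma 5.** *Fix $\bar s<L$, and let $j$ be a schedule with $\sup j=O(\sqrt b)$. Put $X=s-(\beta/\alpha_s)\int_0^s\theta\,dx$. For large $b$, as long as $t<t^*$ and $s\le\bar s$,*
$$X=s+O\Big(\frac{j(t)}b\Big),\qquad \dot X=\beta j-\lambda_sX+O\Big(\frac{1+j(t)}b\Big).\tag{19}$$

*Proof.* The first estimate follows from Lemma 3. Integrating (1) over the solid gives
$$\dot X=\beta j-\lambda_ss-h_s(X-s)-\beta p_l.$$
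It remains to show that $p_l=O(1/b)$.

In the melt, $Q=\theta_x-q_me^{\omega(x-L)}$ satisfies $\mathcal L_lQ=0$ and $Q(L,t)=0$. By (5), $Q(\cdot,0)\le\mu R_l$. A maximum larger than $\mu R_l$ must be attained on the interface, where then $Q_x\le0$. By Lemma 3, $\dot s\le\beta M\le b/2$. So at such a point (4) gives
$$\tfrac b2\,p_l\le h_lR_l+\alpha_l\omega q_me^{-\omega(L-\bar s)}.$$
Hence $\max Q=O(1/b)$, and $p_l\le\max Q+q_me^{-\omega(L-\bar s)}=O(1/b)$. ∎

*Proof of Theorem 2.* By (9), $j=F(a)$ is a schedule for large $b$. Lemmas 2(b) and 4(c) give $s\le a$ and $p_s\ge\kappa$ on $[0,t^*)$. By (9) and (19),
$$\dot X=\lambda_s(a-X)+O(1/b),$$
so $s=\hat a+O(1/b)$. Since $\hat a$ takes values in $I$, the interface stays away from $0$ and $L$. Lemma 3 gives $t^*=\infty$ and admissibility. ∎

Theorems 1 and 2 together characterize the smooth motions that can be followed on the time scale $1/V^*$.

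**Corollary 2.** *Let $y\in C^1([0,\tau_1];(0,L))$ with $y(0)=s_0$. There are admissible solutions with $s(\tau/V^*)\to y(\tau)$ uniformly as $b\to\infty$ if and only if $y'\ge-1$.*

*Proof.* By Lemma 1, $\ell(t)\to0$ uniformly while $s$ stays away from $L$. Necessity then follows from (14). For sufficiency, apply Theorem 2 with $V=(1-1/b)V^*$ and $a(t)=a_V-s_0+y(\min\{Vt,\tau_1\})$. Here $\dot a=O(1/b)$, so $\hat a=a+O(1/b)$. ∎

## 6 Minimal Settling Times for a Fast Screw

We now state the main result, for the problem posed in Section 2.

**Theorem 3.** *Let $b\to\infty$ with all other data fixed.*

*(i) Upstream setpoint. If $s_r<s_0$, then*
$$-O(b^{-2})\le\mathcal T_\varepsilon(b)-\frac{D-\varepsilon}{V^*}\le\frac{6L}b+O(b^{-2}).\tag{20}$$
*In particular,*
$$\mathcal T_\varepsilon(b)=\frac{\rho_s\Delta H\,(D-\varepsilon)}{k_lh_l(T_b-T_m)}\;b+O(1/b).$$
*The same estimates hold if heating at the inlet is allowed.*

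*(ii) Downstream setpoint. If $s_r>s_0$, then under the constraint $q_f\le0$,*
$$\mathcal T_\varepsilon(b)=\sqrt{\frac2{\lambda_sb}}\,\Big(\sqrt{D+\varepsilon}-\sqrt{2\varepsilon}+o(1)\Big).\tag{21}$$

### 6.1 Removal of the excess cold

The nearly optimal inputs violate the rate limit of Theorem 2 for a short time. The next lemma shows that the hypotheses of Lemma 4(c) are recovered five transit times later.

**Lemma 6.** *Let $b$ be large, $\sigma(t)=\sigma_0-Vt$, and $t_2=t_1+5L/b<t^*$. Suppose that (18) holds on $[0,t_2]$, and that*
$$j=F(\sigma),\qquad s+b^{-3}\le\sigma\le L\qquad\text{on }[t_1,t_2].$$
*Then $\xi(\cdot,t_2)$ is nonincreasing and less than $\sigma(t_2)$.*

*Proof.* For $t\in[t_1,t_2]$, put $z=\theta-U(x-\sigma(t))$ in the solid. Then $\mathcal L_sz=0$, and $z_x-gz=0$ at the inlet. By Lemma 3, $z(\cdot,t_1)\ge-F(L)/g\ge-1$. Since $\psi(y)\ge ye^{-n_sy}$, formula (7) gives $z\ge-U(-b^{-3})\ge b^{-7}$ on the interface.

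With $n=n_s(0)>g$ and $\Lambda=h_s+bg/4$, set
$$\underline z=b^{-7}e^{n(x-L)}-2e^{gx/2-\Lambda(t-t_1)}.$$
Then $\mathcal L_s\underline z=0$, and $\underline z_x-g\underline z>0$ at the inlet. Also $\underline z\le z$ at $t=t_1$ and on the interface. By the maximum principle,
$$z(0,t_2)\ge\underline z(0,t_2)\ge b^{-7}e^{-nL}-2e^{-5gL/4}.$$
This is positive for large $b$, because $n=g+O(1/b)$. Thus $\xi(0,t_2)<\sigma(t_2)$. Lemma 4(b) says that $\min\{\xi,\sigma\}$ is nonincreasing in $x$, and both claims follow. ∎

### 6.2 Upstream setpoints

The lower bound in (20) follows from (14) and (15), whatever the sign of $q_f$.

For the upper bound, take $V\in[V^*/2,V^*)$, $t_1=L/b$, $t_2=6L/b$, and
$$\sigma(t)=s_0+2b^{-3}+V(t_2-t),\qquad a=\max\{\sigma,s_r\},$$
$$j(t)=F(a(t))+\big(j_0-F(\sigma(0))\big)(1-t/t_1)_+.$$
Since $\sigma(0)-s_0=O(b^{-2})$, estimates (9) and (10) give $0\le j_0-F(\sigma(0))=O(1/b)$. So $j$ is nonincreasing with derivative $O(1)$, and it is a schedule.

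We have $j\le j_0=F_0(a_0)$. Lemma 4(a), applied with the stationary wave, gives $s\le a_0\le s_0+b^{-3}$ for $t<t^*$. Hence $s\le\sigma-b^{-3}$ up to time $t_2$. We also have $j\ge F(s_r)$, so Lemma 5 gives $s\ge s_r-O(1/b)$ for $t<t^*$.

Now use the wave of speed $V$. Up to time $t_2$ we have $j\ge F(\sigma)$, which implies (18) by (17). Thus $p_s\ge\kappa$ there, and Lemma 3 gives $t^*>t_2$. By Lemma 6, we may apply Lemma 4(c) from $t_0=t_2$. It follows that $t^*=\infty$, that the solution is admissible, and that
$$s_r-O(1/b)\le s(t)\le\max\{\sigma(t),s_r\}\qquad(t\ge0).$$
Therefore
$$t_\varepsilon\le\frac{6L}b+\frac{D-\varepsilon+2b^{-3}}V.$$
The threshold on $b$ does not depend on $V$, so we may let $V\uparrow V^*$. This proves (20). The expansion follows from $1/V^*=b/(\alpha_l\lambda_l)+O(1/b)$. ∎

### 6.3 Downstream setpoints: upper bound

The input is a short burst of cooling, followed by the fastest release that a schedule allows. Take $V=0$, $\sigma\equiv s_r+\varepsilon$, a fixed $\eta\in(0,\varepsilon)$, and
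$$t_1=\frac Lb+\sqrt{\frac{2(D+\varepsilon-\eta)}{\lambda_sb}},\qquad t_2=t_1+\frac{5L}b.$$
Set
$$j(t)=F(\sigma)+gh_sR_s(t_1-t)_+\qquad(t\ge L/b),$$
and interpolate linearly from $j_0$ on $[0,L/b]$. This is a schedule with $\sup j=O(\sqrt b)$.

Apply Lemma 5 with $\bar s=\sigma$, and note that $\beta gh_sR_s=\lambda_sb$. As long as $t<t^*$ and $s\le\sigma$, it gives $s=s_0+O(b^{-1/2})$ on $[0,L/b]$, and
$$s(t)=\sigma-\eta-\frac{\lambda_sb}2(t_1-t)_+^2+O(b^{-1/2})\qquad\text{on }[L/b,t_2].\tag{22}$$
By continuity, $s_0/2\le s\le\sigma-\eta/2$ up to time $\min\{t_2,t^*\}$.

On $[0,L/b]$ the schedule is increasing. There Lemma 4(a) with $a=F^{-1}(j)$, together with (17), gives $\xi_x(0,t)\le0$. Afterwards $j\ge F(\sigma)$. So (18) holds throughout, $p_s\ge\kappa$ up to time $t_2$, and $t^*>t_2$.

For $t\ge t_2$, Lemmas 6 and 4(c) give $s\le\sigma$ and $p_s\ge\kappa$. Lemma 5 gives $\dot X=\lambda_s(\sigma-X)+O(1/b)$, so $s\ge\sigma-\eta-o(1)$. Hence $t^*=\infty$ and the solution is admissible.

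By (22), the interface lies in the tolerance band once $\frac{\lambda_sb}2(t_1-t)_+^2\le2\varepsilon-2\eta$. Thus, for large $b$,
$$t_\varepsilon\le\frac Lb+\sqrt{\frac2{\lambda_sb}}\Big(\sqrt{D+\varepsilon-\eta}-\sqrt{2\varepsilon-2\eta}\Big).$$
Letting $b\to\infty$ and then $\eta\downarrow0$ gives the upper bound in (21). ∎

### 6.4 Downstream setpoints: lower bound

We show that the interface behaves like a vehicle whose deceleration cannot exceed $\lambda_sb$. By the upper bound, it suffices to consider admissible solutions with $t_\varepsilon=O(b^{-1/2})$.

Put $v=-\theta\ge0$ in the solid. Since $q_f\le0$ and $p_s\ge0$, the maximum principle for $\theta_x$ shows that $v$ is nonincreasing in $x$. For $t\le1$, Theorem 1 gives $s\ge s_0/2$. Lemma 1 and (3) give $\int_0^1p_s=O(1)$.

*Step 1: the inlet warms at a bounded rate.* Let
$$Y(t)=\int_0^sv\,ge^{-gx}\,dx\le v(0,t).$$
By (1) and (2),
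$$\dot Y=-bq_f-be^{-gs}p_s-h_sY-h_sR_s(1-e^{-gs}).$$
Since $q_f\le0$, for $0\le t\le t'\le1$ we obtain
$$Y(t')\ge e^{-h_s(t'-t)}Y(t)-h_sR_s(t'-t)-O(1/b).\tag{23}$$
Introduce the scaled time $\tau=\sqrt b\,t_\varepsilon$ and the scaled arrival speed $w=\beta gY(t_\varepsilon)/\sqrt b$.

*Step 2: the distance covered before $t_\varepsilon$.* The weight $\chi=1-(1+gx)e^{-gx}$ satisfies
$$0\le\chi\le1,\qquad \chi(0)=\chi'(0)=0,\qquad \alpha_s\chi''+b\chi'=bge^{-gx}.$$
So $Z=\int_0^s(1+\beta v/\alpha_s)\chi\,dx$ satisfies
$$\dot Z=\beta gY-\beta p_l\chi(s)-\frac{\beta h_s}{\alpha_s}\int_0^s(v+R_s)\chi\,dx\le\beta gY.$$
Moreover $Z\ge s-2/g$ and $Z(0)\le s_0+O(1/b)$. Integrate over $[0,t_\varepsilon]$, and bound $Y(t)$ from above by (23) with $t'=t_\varepsilon$. This gives
$$D-\varepsilon\le(1+o(1))\Big(w\tau+\frac{\lambda_s\tau^2}2\Big)+o(1).\tag{24}$$

*Step 3: the braking distance.* Put
$$w_1=\min\{w,3\sqrt{\lambda_s\varepsilon}\},\qquad t'=t_\varepsilon+\frac{w_1}{\lambda_s\sqrt b}.$$
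Then $Y(t_\varepsilon)\ge h_sR_s(t'-t_\varepsilon)$. So (23) gives $v(0,t)\ge h_sR_s(t'-t)-O(1/b)$ on $[t_\varepsilon,t']$.

Since $v$ has no a priori upper bound, we truncate it. Let $G=\delta\tanh(v/\delta)$ with $\delta=b^{-1/4}$. The truncation is increasing and $\tanh y\ge y-y^3/3$ for $y\ge0$, so
$$G(0,t)\ge h_sR_s(t'-t)-O(1/b)\qquad\text{on }[t_\varepsilon,t'].$$
The truncation is also concave for $v\ge0$, with slope $1$ at $0$. Hence
$$G_t-\alpha_sG_{xx}+bG_x\ge-h_s(\delta+R_s),\qquad G_x(s-,t)=-p_s.$$
Multiplying by $1-e^{-gx}$ and integrating over the solid gives
$$\frac d{dt}\int_0^sG\,(1-e^{-gx})\,dx\ge bG(0,t)-\alpha_sp_s-O(1).$$
The integral on the left lies between $0$ and $L\delta$. Integration in time therefore yields
$$\beta\int_{t_\varepsilon}^{t'}p_s\ge\frac{\lambda_sb}2(t'-t_\varepsilon)^2-o(1)=\frac{w_1^2}{2\lambda_s}-o(1).$$

On the other hand, $s(t')-s(t_\varepsilon)\le2\varepsilon$, and $\int_0^{t'}p_l=o(1)$ by Lemma 1. By (3), $w_1\le2\sqrt{\lambda_s\varepsilon}+o(1)$. In particular $w=w_1$ for large $b$.

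Inserting this bound in (24) and adding $2\varepsilon$ to both sides gives
$$D+\varepsilon\le\Big(\tau\sqrt{\lambda_s/2}+\sqrt{2\varepsilon}\Big)^2+o(1).$$
This is the lower bound in (21), and the proof of Theorem 3 is complete. ∎

## 7 Numerical Values

We evaluate the formulas for the high-density polyethylene data and the three screw speeds of [1], with $L=10$ cm, $T_b-T_m=10$ K and $q_m=100$ W/m². Exchange rates are not listed in [1], so we choose $h_s=h_l=0.01\ \mathrm{s^{-1}}$ for illustration. Then $\alpha_l=1.57\times10^{-7}\ \mathrm{m^2/s}$, $\lambda_l=5.53\times10^{-3}\ \mathrm{s^{-1}}$ and $\lambda_s=4.86\times10^{-3}\ \mathrm{s^{-1}}$. Assumption 1 holds at all three speeds. We take $s_0=5$ cm, $D=1$ cm and $\varepsilon=1$ mm.

| $b$ (mm/s) | Transit time $L/b$ | $V^*$ (µm/s) | Upstream: $(D-\varepsilon)/V^*$ | Downstream: leading term of (21) |
|---|---|---|---|---|
| 2 | 50 s | 0.435 | 5.75 h | 27 s |
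| 10 | 10 s | 0.0870 | 28.7 h | 12 s |
| 50 | 2 s | 0.0174 | 143.7 h | 5.5 s |

The upstream entries are lower bounds at these finite speeds, up to rounding and the correction $\ell(0)/V^*$, which is below $0.1$ s. The downstream entries are only leading asymptotic terms. They neglect the transit time, which is not small at these speeds. We have not quantified the thresholds on $b$ in Theorems 2 and 3.

## 8 Conclusions

In the heated two-phase extruder model, the requirement that the granules stay below their melting point decides how fast the interface can be moved. Upstream motion is limited by the speed $V^*$ for every input. For a fast screw, a feed-temperature schedule attains this limit up to a few transit times. Downstream motion under cooling is limited by a braking distance, which leads to a settling time of order $b^{-1/2}$. A faster screw therefore shortens downstream transfers and lengthens upstream ones, so a downstream overshoot takes a long time to undo. The exact minimal time at a fixed screw speed remains open.

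## References

[1] S. Koga, D. Straub, M. Diagne, M. Krstic, "Stabilization of filament production rate for screw extrusion-based polymer 3D-printing," arXiv:1906.00497, 2019.

[2] D. R. Atthey, "A finite difference scheme for melting problems," *J. Inst. Math. Appl.* 13 (1974), 353–366.

[3] M. Bertsch, P. de Mottoni, L. A. Peletier, "The Stefan problem with heating: appearance and disappearance of a mushy region," *Trans. Amer. Math. Soc.* 293 (1986), 677–691.

[4] S. Koga, M. Diagne, M. Krstic, "Control and state estimation of the one-phase Stefan problem via backstepping design," *IEEE Trans. Automat. Control* 64 (2019), 510–525.

[5] S. Koga, M. Krstic, "Single-boundary control of the two-phase Stefan system," arXiv:1905.12735, 2019.

[6] S. Koga, M. Krstic, "Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics," *IEEE Trans. Automat. Control* 68 (2023), 7195–7208.

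[7] S. Koga, M. Krstic, "Safe trajectory tracking of the Stefan problem with second-order moving boundary dynamics," arXiv:2605.25084, 2026.

[8] W. B. Dunbar, N. Petit, P. Rouchon, P. Martin, "Motion planning for a nonlinear Stefan problem," *ESAIM Control Optim. Calc. Var.* 9 (2003), 275–296.

[9] B. Colle, J. Lohéac, T. Takahashi, "Controllability of the Stefan problem by the flatness approach," *Systems Control Lett.* 174 (2023).

[10] R. K. C. Araújo, E. Fernández-Cara, J. Límaco, D. A. Souza, "Remarks on the control of two-phase Stefan free-boundary problems," arXiv:2402.06710.

[11] P. Srisuma, G. Barbastathis, R. D. Braatz, "Simulation-based approach for fast optimal control of a Stefan problem with application to cell therapy," *Automatica* 179 (2025), 112398.

[12] J. Lohéac, E. Trélat, E. Zuazua, "Minimal controllability time for the heat equation under unilateral state or control constraints," *Math. Models Methods Appl. Sci.* 27 (2017), 1587–1644.

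[13] J. Berestycki, É. Brunet, B. Derrida, "Exact solution and precise asymptotics of a Fisher-KPP type front," arXiv:1705.08416.

[14] A. Kolmogorov, I. Petrovsky, N. Piskunov, "Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique," *Bull. Univ. État Moscou* A1 (1937), 1–25.

[15] A. Ducrot, T. Giletti, H. Matano, "Existence and convergence to a propagating terrace in one-dimensional reaction-diffusion equations," *Trans. Amer. Math. Soc.* 366 (2014), 5541–5566.

[16] B. Andrews, J. Clutterbuck, "Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable," *J. Differential Equations* 246 (2009), 4268–4283.

[17] P. V. Danckwerts, "Continuous flow systems: distribution of residence times," *Chem. Eng. Sci.* 2 (1953), 1–13.

[18] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.
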